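# The Exact Number of Gaussian Measurements for the Restricted Isometry Property of Subspace Projection Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen and Gu proved that $36\epsilon^{-2}\log(c_0/\epsilon^2)\,s(N-s)$ Gaussian measurements preserve all distances between $N\times N$ projection matrices of rank $s$ up to a factor $1\pm\epsilon$. We replace this bound by a number $M_*$ defined through the eigenvalues of a single Gaussian matrix. It is sufficient for every rank. We prove that it is also necessary, including its leading constant, for every fixed $\epsilon\le1/3$ and every rank up to a universal positive fraction of $N$. For small $s/N$ and $\epsilon$ it is about $3.2187\,sN/\epsilon^2$, whereas Gordon's theorem gives $4sN/\epsilon^2$. We also show, for all ranks, that uniformly robust recovery has its threshold at $2s(N-s)$ measurements.

**Index Terms.** Subspace projection matrix, restricted isometry property, sharp threshold, Gaussian comparison, log-concavity

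## I. Introduction

The restricted isometry property (RIP) guarantees that structured signals remain distinguishable after compression. For Gaussian measurements its sample complexity is known in order of magnitude for low-rank matrices [2], and general bounds are available for manifolds [3]. Shen and Gu [1] treated projection matrices and obtained the order $s(N-s)$.

Exact constants are harder. The standard sharpened estimate is Gordon's bound in terms of Gaussian width [4]. For sparse vectors, Stojnic [5] improved it by comparing exponential moments, and lower bounds were studied in [6]. Measurement counts for injectivity on low-rank matrices appear in [7], [8].

For rank-one problems, the largest distortion is a ground-state energy of a spherical spin glass. Such energies and the related tensor norms are studied in [9]–[13]. These works concern products of boundedly many spheres. To our knowledge, no exact RIP threshold was known for matrices whose rank is proportional to their size.

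### A. Motivation

The main sensing theorem of [1] gives a sufficient number of measurements, with an extra logarithm and a large constant. Gordon's theorem removes the logarithm, but it too is only sufficient. We ask where the property actually starts to hold. Proportional rank is of particular interest, since only there does $s(N-s)$ differ from $sN$ at leading order.

### B. Problem formulation

Let $[\mathcal A(Z)]_j=\langle A_j,Z\rangle$ for $j\le M$, where the $A_j\in\mathbb R^{N\times N}$ have independent $\mathcal N(0,1/M)$ entries. The RIP with distortion $\epsilon$ requires

$$1-\epsilon\le\frac{\|\mathcal A(P-P')\|_2}{\|P-P'\|_F}\le1+\epsilon \tag{1}$$

for all distinct orthogonal projections $P,P'$ of rank $s$. Replacing $P$ by $I-P$, we assume $s\le N/2$ throughout.

### C. Contribution and paper organization

Section II collects the tools. Section III states the threshold for (1) and the threshold for robust recovery. The appendices contain the proofs.

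The sufficient condition uses the comparison method of [5]. The main work is the converse. We plant a critical point and show that it is the global maximum, a strategy related to that of Huang and Sellke [14]. Global optimality is tested with the normalized process of Taylor, Takemura and Adler [15]. At proportional rank the planting deforms the whole spectrum, and we control this deformation through log-concavity.

## II. Preliminary

### A. Chords

Let $\mathbb S$ be the space of symmetric $N\times N$ matrices. Unmarked norms are Euclidean or Frobenius. The restriction $B$ of $\sqrt M\mathcal A$ to $\mathbb S$ is a standard Gaussian map.

Let $\mathcal C$ be the set of chords $(P-P')/\|P-P'\|$. The nonzero eigenvalues of $P-P'$ are $\pm\sin\theta_i$, where the $\theta_i$ are the nonzero principal angles. Hence $\mathcal C$ consists of the unit matrices in $\mathbb S$ of rank at most $2s$ whose spectrum is symmetric about zero.

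Let $G$ be standard Gaussian in $\mathbb S$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. Then $\mathbb E\lambda_1\le\sqrt{2N}$, and the spectral distribution of $G/\sqrt N$ tends to the semicircle law on $[-\sqrt2,\sqrt2]$. Define

$$W(G)=\sum_{i\le s}(\lambda_i^2+\lambda_{N+1-i}^2),\qquad L(p)=\log\mathbb E\,e^{pW(G)/2}\quad(0<p<1).$$

If a unit matrix $Z$ has at most $s$ eigenvalues of each sign, the trace inequality gives $\langle G,Z\rangle\le\sqrt{W(G)}$.

### B. Gaussian comparison

Slepian's inequality states that, of two Gaussian processes with equal means and variances, the one with larger covariances has the stochastically smaller supremum. With $\gamma,g,G$ independent and standard Gaussian, it bounds

$$\langle u,BZ\rangle+\gamma\|u\|\|Z\|\quad\text{by}\quad\|Z\|\langle g,u\rangle+\|u\|\langle G,Z\rangle. \tag{2}$$

Gordon's inequality [4] states that $\min_{\mathcal C}\|BZ\|+\gamma$ is stochastically at least $\|g\|-\max_{\mathcal C}\langle G,Z\rangle$.

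### C. Strongly log-concave laws

A random vector $X\in\mathbb R^j$ is $\sigma$-strongly log-concave if its density is $e^{-\sigma\|x\|^2/2}$ times a log-concave function. Hargé's inequality [16] states that

$$\mathbb Ef(X-\mathbb EX)\le\mathbb Ef(g/\sqrt\sigma)\quad\text{for convex }f. \tag{3}$$

We also use three standard facts (see, e.g., [17] for the first two):

- $\operatorname{Var}f(X)\le\mathbb E\|\nabla f(X)\|^2/\sigma$.
- $\mathbb P(f(X)-\mathbb Ef(X)\ge t)\le e^{-\sigma t^2/2}$ for 1-Lipschitz $f$.
- The mean squared distance of $X$ from its mode is at most $j/\sigma$.

## III. Subspace Projection Matrix Sensing

### A. The exact threshold

Define

$$M_*=\inf_{t>0,\ 0<p<1}\ \frac{2L(p)}{(1+\epsilon)^2\frac{tp}{t+p}-\log(1+t)}, \tag{4}$$

where only pairs with a positive denominator are admitted.

**Theorem 1.** *There is a universal $\rho_0>0$ such that the following hold for each fixed $0<\epsilon\le1/3$.*

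*(a) For all $N$, $s$ and $0<\delta<1$, property (1) holds with probability at least $1-\delta$ if*

$$\sqrt M\ge\sqrt{M_*}+\epsilon^{-1}\big(1+\sqrt{2\log(2/\delta)}\big).$$

*(b) Let $N\to\infty$ with $1\le s\le\rho_0N$. If $M\le(1-\eta)M_*$ for a fixed $\eta>0$, the probability of (1) tends to zero.*

*(c) If $s/N\to0$, then $\epsilon^2M_*/(sN)$ has a limit $\kappa_\epsilon\in[\kappa,3.32]$, and*

$$\lim_{\epsilon\to0}\kappa_\epsilon=\kappa:=\min_{0<p<1}\Big(\frac2p-1\Big)\log\frac{1+p}{1-p}=3.2187\ldots$$

*Proof.* See Appendix A. □

**Remark 1.** Letting $t,p\to0$ in (4) at the best ratio gives $M_*\le\mathbb EW/\epsilon^2\le10s(N-s)/\epsilon^2$. Thus (a) improves Theorem 1 of [1] at every rank. For small $s/N$, both $\mathbb EW$ and the squared Gaussian width of $\mathcal C$ are close to $4sN$, so (c) shows that Gordon's bound is not sharp. The number $\sqrt\kappa=1.794\ldots$ is the ground-state energy of the spherical 4-spin model [9].

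**Remark 2.** The threshold can be evaluated deterministically. On $\lambda_1>\dots>\lambda_N$, consider the concave function

$$U_p(\lambda)=\sum_{i<j}\log(\lambda_i-\lambda_j)-\tfrac12\|\lambda\|^2+\tfrac p2W(\lambda).$$

Differentiating in $p$ and using the bound on the distance from the mode gives $L(p)=\max U_p-\max U_0+O_p(N\sqrt s)$.

### B. Robustness

Put $\sigma_{\min}=\min_{\mathcal C}\|\mathcal A(Z)\|$. By the argument of Proposition 1 in [1], least squares has error at most $2/\sigma_{\min}$ times the norm of the noise. No estimator has a uniform factor below $1/\sigma_{\min}$, as one sees by observing the midpoint of two measurement vectors.

**Theorem 2.** *Let $1\le s\le N/2$ be arbitrary, and put $d=2s(N-s)$.*

*(a) If $M\le d-2$, then $\mathbb P(\sigma_{\min}=0)\ge(2d)^{-1/2}$ and $\mathbb E\sigma_{\min}\le\sqrt{\log(2d)/M}$.*

*(b) If $M\ge(1+\eta)d$, then $\sigma_{\min}\ge c(\eta)>0$ with probability tending to one as $N\to\infty$.*

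*Proof.* See Appendix B. □

Part (b) is a standard net argument in the spirit of [7]. Part (a) shows that it is sharp at every rank.

## IV. Conclusion

The number $M_*$ is the sharp threshold for (1) whenever $\min(s,N-s)\le\rho_0N$, and $2s(N-s)$ is the robustness threshold for all ranks. We have not computed $\rho_0$. For larger ranks we prove only that $M_*$ is sufficient. The completion problem and the algorithm of [1] are not treated here.

## Appendix A. Proof of Theorem 1

Put $k=2s$, $n=kN$, $\alpha=M/n$, and

$$\Theta(c)=\int_0^c\frac{\sqrt{t^2+4\alpha}-t}{2}\,dt,\qquad\Gamma(c)=\int_0^c\sqrt{t^2+2}\,dt.$$

For $c>0$, differentiation verifies that

$$\Theta(c)=\min_{t>0}\frac12\Big[\frac{c^2}t+\alpha\log(1+t)\Big],\qquad\Gamma(c)=\min_{0<p<1}\Big[\frac{c^2}{2p}+\operatorname{artanh}p\Big]. \tag{5}$$

The minimizers are $t=c/\Theta'(c)$ and $p=c/\Gamma'(c)$. Define

$$F_p(c)=\frac1c\Big[\Theta(c)+\frac{c^2}{2p}+\frac{L(p)}n\Big],\qquad F(c)=\frac{\Theta(c)+\Gamma(c)}c,\qquad\mathcal E(M)=\sqrt n\inf_{c,p}F_p(c).$$

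The function $F$ is convex, $F(0)=\sqrt\alpha+\sqrt2$, and

$$0\le F(c)-\sqrt\alpha-\Big(\frac{\Gamma(c)}c-\frac c4\Big)\le\frac{c^2}{24\sqrt\alpha}. \tag{6}$$

By (5), the expression in parentheses has minimum $\sqrt{\kappa/2}=1.26861\ldots$, attained at $c=1.286\ldots$.

Optimizing over $c$ gives

$$\mathcal E(M)^2=\inf_{t,p}\Big(\frac1t+\frac1p\Big)\big(M\log(1+t)+2L(p)\big).$$

The definition of $\Theta$ shows that $\mathcal E(M)-\sqrt M$ is continuous and nonincreasing in $M$. By (4), its value at $M_*$ is $\epsilon\sqrt{M_*}$.

### A. Sufficiency

Let $\varrho$ have density proportional to $\varrho^{M-1}e^{-\varrho^2/2+t\varrho}$ on $(0,\infty)$. Integration by parts gives $\mathbb E(\varrho^2-t\varrho)=M$. For $M\ge2$ it also gives $(M-1)\mathbb E\varrho^{-1}=\mathbb E\varrho-t$. By Jensen's inequality,

$$\tfrac12\big(t+\sqrt{t^2+4(M-1)}\big)\le\mathbb E\varrho\le\tfrac12\big(t+\sqrt{t^2+4M}\big).$$

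The lower bound is immediate for $M=1$. Integrating in $t$ yields, for $g\in\mathbb R^M$ and $c\ge0$,

$$\log\mathbb Ee^{c\sqrt n\|g\|}\le n\big(\Theta(c)+c^2/2\big). \tag{7}$$

For $c<0$ the same holds with $M-1$ in place of $M$.

Apply (2) and Gordon's inequality to exponential moments, and use $c\sqrt{nW}\le nc^2/(2p)+pW/2$. Since $\Theta(-c)\le\Theta(c)-2c\sqrt\alpha$, we obtain

$$\mathbb E\max_{\mathcal C}\|BZ\|\le\mathcal E(M),\qquad\mathbb E\min_{\mathcal C}\|BZ\|\ge2\sqrt M-\mathcal E(M)-1. \tag{8}$$

Both extrema are 1-Lipschitz in $B$. For $M\ge M_*$ we have $\mathcal E(M)\le\sqrt M+\epsilon\sqrt{M_*}$, so concentration proves (a).

We next show that the first bound in (8) is attained when $14\le\alpha=O(1)$. Two kinds of error occur:

- $o_*(1)$ tends to zero as $s/N\to0$, uniformly in $\alpha$. These errors determine $\rho_0$.
- $o(1)$ tends to zero as $N\to\infty$, even when $s/N$ does not.

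The letter $C$ denotes universal constants.

### B. A tilted ensemble

Let $\mathbb P_p$ be the law of $G$ tilted by $e^{pW/2-L(p)}$, and put $\bar\lambda=\mathbb E_p\lambda$ and $\ell=(\mathbb E_pW/n)^{1/2}$. Write

$$G=wZ_0+Y,\qquad w=\sqrt W,$$

where $wZ_0$ is the spectral part belonging to the $k$ outer eigenvalues. Let $\Pi$ project onto the range of $Z_0$.

Put $\eta_0=(s/N)^{1/4}$. Let $\mathcal M$ be the manifold of unit matrices with $s$ positive and $s$ negative eigenvalues $z_i$, all satisfying $\big|\sqrt k|z_i|-1\big|<\eta_0$. At $Z_0\in\mathcal M$, its normal space within the sphere consists of the symmetric matrices supported on $\ker Z_0$.

Let $S_w$ be minus the Hessian of $\langle wZ_0+Y,\cdot\rangle$ on $\mathcal M$ at $Z_0$. An off-diagonal displacement $K$ creates the kernel block $KZ_0^{-1}K^{\mathsf T}$ to second order. Hence $S_w$ has eigenvalues $w-\mu_j/z_i$, where the $\mu_j$ are the eigenvalues of $Y$ on $\ker Z_0$. Its remaining $k(k+1)/2-1$ eigenvalues equal $w$.

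**Lemma 1.** *For $p\in[0.6,0.68]$,*

$$\ell^2=\frac2{1-p^2}+o_*(1),\qquad\frac{L(p)}n=\operatorname{artanh}p+o_*(1),\qquad\frac{\|\bar\lambda\|^2}{N^2}=\frac12+o_*(1).$$

*If $s/N$ is small enough, then $\max_i|\bar\lambda_i|\le2\sqrt N$, and the following hold with probability at least $0.9$.*

*(i) $Z_0\in\mathcal M$ and $|w-\ell\sqrt n|\le C$. Some chord $Z_1$ with the same range satisfies $\|Z_1-Z_0\|\le C/\sqrt N$ and $\|Z_1\|_{\rm op}\le2/\sqrt k$. Given $(w,Z_0)$, the matrix $Y$ is 1-strongly log-concave with mean $\bar\mu\Pi^\perp$, where $|\bar\mu|\le1$.*

*(ii) The spectrum of $S_w/\sqrt n$ lies in $[1/C,C]$. Moreover $\operatorname{tr}S_w^{-2}\le3/4$ and $|\operatorname{tr}S_w^{-1}-(1-p)w|\le C$.*

*Proof.* Allow $0<p\le0.68$. The eigenvalue density is proportional to $e^{U_p}$, so it is $(1-p)$-strongly log-concave. By symmetry, $\bar\lambda_i=-\bar\lambda_{N+1-i}$. The variance inequality gives

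$$\partial_p\mathbb E_pW\le C\,\mathbb E_pW,\qquad\|\partial_p\bar\lambda\|\le C(\mathbb E_pW)^{1/2}.$$

As $\mathbb E_0W\le k(2N+1)$, we get $\mathbb E_pW\le Cn$ and $\|\bar\lambda(p)-\bar\lambda(0)\|\le C\sqrt n$. This gives the estimate for $\|\bar\lambda\|$, and shows that the semicircle law persists as $s/N\to0$.

Given the other eigenvalues, the top $s$ are the spectrum of an invariant $s\times s$ matrix $X\succ\lambda_{s+1}I$ with density proportional to

$$e^{-(1-p)\|X\|^2/2}\prod_{j>s}\det(X-\lambda_jI).$$

This law is strongly log-concave with scalar mean. By (3), $\mathbb E_p(\lambda_1-\lambda_s)\le C\sqrt s$. The bottom eigenvalues behave in the same way, so $Z_0\in\mathcal M$ with probability $1-o_*(1)$. Take $Z_1$ with the eigenvectors of $Z_0$ and eigenvalues proportional to the outer $\bar\lambda_i$. The claims about $w$ and $Z_1$ follow from the variance inequality.

Given $(w,Z_0)$, the density of $Y$ is proportional to

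$$e^{-\|Y\|^2/2}\prod_{i\ \rm outer}|\det(\lambda_iI-Y)|\quad\text{on }\lambda_{N-s+1}I\prec Y\prec\lambda_sI.$$

It is 1-strongly log-concave with scalar mean $\bar\mu$. Symmetry and the variance inequality give $\mathbb E\bar\mu=0$ and $\mathbb E\bar\mu^2\le C/N$. This proves (i). By (3), we also have $\bar\lambda_{s+1}\le\sqrt{2N}$.

Given $(Z_0,Y)$, the density of $w$ is proportional to $e^{-(1-p)w^2/2}\det S_w$ on a half-line, and it vanishes at the endpoint. Its mode $w_*$ therefore satisfies

$$(1-p)w_*=\operatorname{tr}S_{w_*}^{-1},\qquad\mathbb E(w-w_*)^2\le C. \tag{9}$$

Let $s/N\to0$. The operator $(wI-S_w)/\sqrt n$ has asymptotically the semicircle distribution, and its norm is at most $\sqrt2+o_*(1)$. By (9) and Fatou's lemma, every limit point of $\ell$ satisfies $\ell\ge\sqrt2$ and

$$(1-p)\ell\ge\ell-\sqrt{\ell^2-2}.$$

Thus $\ell>\sqrt2$. There is then a spectral gap, so equality holds and $\ell^2=2/(1-p^2)$. Also $\operatorname{tr}S_w^{-2}\to\ell/\sqrt{\ell^2-2}-1=1/p-1$.

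Together with (9), this proves (ii). The bound on $\bar\lambda_1$ follows from $\bar\lambda_1\le\ell\sqrt N+C\sqrt s$. Finally, integrate $L'(p)/n=\ell^2/2$ using bounded convergence. □

**Lemma 2.** *There is a universal $h_0>0$ such that, for small $s/N$, $p\in[0.6,0.68]$, $0\le h\le h_0$, and every fixed chord $Z_1$ with $\|Z_1\|_{\rm op}\le2/\sqrt k$,*

$$\log\mathbb Ee^{pW(G+h\sqrt nZ_1)/2}\le L(p)+nh^2/72+CN.$$

*Proof.* By a Gaussian shift, the left side equals

$$L(p)-nh^2/2+\log\mathbb E_pe^{h\sqrt n\langle G,Z_1\rangle}.$$

By invariance we may take $Z_1=\sum_{i\le s}z_i(e_if_i^{\mathsf T}+f_ie_i^{\mathsf T})$, with a uniformly random orthonormal frame and $2\sum z_i^2=1$.

Obtain $G_1$ by clipping the eigenvalues of $G$ at $\pm3\sqrt N$. Since $|\bar\lambda_i|\le2\sqrt N$, the nuclear norm of $G-G_1$ is at most $\|\lambda-\bar\lambda\|^2/(4\sqrt N)$. Its contribution to the exponent is at most $h\|\lambda-\bar\lambda\|^2$.

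Integrate the $f_i$ successively, and then the $e_i$. Each is conditionally uniform on the unit sphere of a space of dimension at least $N-k$. For convex functions it is therefore dominated by $g/\sqrt{N-k}$. The first integrations give

$$\exp\sum_i\theta_i\|G_1e_i\|^2,\qquad\theta_i=\frac{2nh^2z_i^2}{N-k}=O(h^2).$$

The second give at most $\exp\{(1+O(h^2))nh^2\|\lambda\|^2/(N-k)^2\}$.

Now use $\|\lambda\|^2\le(1+h)\|\bar\lambda\|^2+(2/h)\|\lambda-\bar\lambda\|^2$. The total exponent is at most

$$(1+O(h)+o_*(1))\,nh^2/2+2h\|\lambda-\bar\lambda\|^2.$$

By (3), the last term contributes at most $e^{CN}$ to the expectation. □

### C. The planted point is the global maximum

Fix $p\in[0.6,0.68]$ and put $c=p\ell$. For small $s/N$, Lemma 1, (5) and (6) give

$$1.05\le c\le1.32,\qquad F_p(c)=F(c)+o_*(1)\ge\sqrt\alpha+1.2685. \tag{10}$$

Fix a unit vector $u_0\in\mathbb R^M$, and let $R$ be an independent standard Gaussian element of $u_0^\perp\otimes Z_0^\perp$. For unit $u$ and $Z\in\mathcal M$, put

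$$x=\langle u,u_0\rangle,\quad r=\langle Z,Z_0\rangle,\quad D=1-xr,\quad\xi=x\langle Y,Z\rangle+\langle u,RZ\rangle.$$

**Lemma 3.** *Let $s\le\rho_0N$ and $14\le\alpha=O(1)$. Condition on $(w,Z_0)$ satisfying Lemma 1(i). With probability $1-o(1)$,*

$$\Xi:=\sup_{D>0}\xi/D\le\sqrt n\,(F_p(c)+o(1)).$$

*Proof.* By the symmetry $(u,Z)\mapsto(-u,-Z)$, assume $r\ge0$. Put $a=(x-r)/D$ and $m=r/(1+r)$. Direct expansion gives

$$\frac{(1-x^2)(1-r^2)}{D^2}=1-a^2,\qquad\frac{(1-r)(1-x^2r)}{D^2}=1-m(1-m)(1-a)^2. \tag{11}$$

For $b\ge0$, define

$$Q_b=\Theta'(b)a^2+\Gamma'(b)m(1-m)(1-a)^2-bm(1-a^2).$$

Let $\beta=\langle|Z|,\Pi^\perp\rangle$. The trace inequality gives

$$r+\frac{1-\eta_0}{\sqrt k}\beta\le\Big\langle|Z|,\ |Z_0|+\frac{1-\eta_0}{\sqrt k}\Pi^\perp\Big\rangle\le1. \tag{12}$$

Thus $\beta\le2\sqrt kD$. Any supremum of $\xi/D$ is consequently a convex, $O(\sqrt k)$-Lipschitz function of $(Y,R)$, and it concentrates within $o(\sqrt n)$ of its mean. When bounding that mean, (3) allows us to take $Y$ standard Gaussian on $\ker Z_0$. The shift $\bar\mu$ costs only $2\sqrt k$.

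*Step 1: the region $Q_0\ge0.293$.* Apply (2) to $(u-xu_0)/\sqrt D$ and $(Z-rZ_0)/\sqrt D$, and discard $\gamma$ by Jensen's inequality. This replaces $\xi/D$ by

$$\sqrt{1-a^2}\,\|g\|+\frac{x\langle Y,Z\rangle+\sqrt{1-x^2}\langle G,Z-rZ_0\rangle}{D}. \tag{13}$$

Here $G$ is a new standard Gaussian matrix. Its block $\Pi G\Pi$ contributes at most $\|\Pi G\Pi\|$, whose mean is at most $k=o_*(\sqrt n)$.

For the other blocks, let

$$T=\sup_{v,\omega}\big(\omega_1v^{\mathsf T}Yv+\omega_2v^{\mathsf T}Gv+2\omega_3^{\mathsf T}Gv\big),$$

over unit $v\in\ker Z_0$ and unit $\omega\in\mathbb R^2\oplus\operatorname{range}Z_0$. For fixed $\omega$, the increment variance is at most $2\|v-v'\|^2$. The Sudakov–Fernique inequality then bounds the expected supremum over $v$ by $\sqrt{2N}$. A net in the $k+2$ coordinates of $\omega$, together with concentration, gives $\mathbb ET\le(1+o_*(1))\sqrt{2N}$.

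An eigenvector $v$ of $Z$ with $\|\Pi v\|^2=q$ contributes at most $T\sqrt{(1-q)(1-x^2q)}$ times the modulus of its eigenvalue. By Cauchy–Schwarz and (12), these contributions sum to at most

$$T\sqrt{\beta\big((1-x^2)\sqrt k+x^2\beta\big)}\le\frac{T\sqrt k}{1-\eta_0}\sqrt{(1-r)(1-x^2r)}.$$

Both $T$ and $\|g\|$ have bounded variance. By (11) and $\sqrt{1-t}\le1-t/2$, the expected supremum of $\xi/(D\sqrt n)$ in this region is at most

$$F(0)-0.293/2+o_*(1)\le\sqrt\alpha+1.268+o_*(1).$$

By (10), this suffices when $\rho_0$ is small.

*Step 2: an exponential bound elsewhere.* Suppose $Q_0<0.293$. Since $\alpha\ge14$, we have $|a|<0.28$. Minimizing $Q_0$ over $a$ also gives $r<0.52$. Hence

$$|x|\le\frac{r+0.28}{1+0.28r}<0.699. \tag{14}$$

Divide this region into cells of side $N^{-4}$. Within a cell, rescaling the components of $u$ and $Z$ lets us treat $x,r$ as fixed, with error $o(\sqrt n)$. The maximum of $\xi$ on a cell is 1-Lipschitz, so a union bound over the cells costs $O(\sqrt{\log N})$.

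For $0.3\le b\le1.32$, put $b'=b/D$ and $G_x=xY+\sqrt{1-x^2}\,G$. From (2) and (7),

$$\frac{b\,\mathbb E\max\xi}{D\sqrt n}\le\Theta(b\sqrt{1-a^2})+\mathcal L-\frac{b'^2}2(1-x^2)r^2+o(1), \tag{15}$$

where

$$\mathcal L=\frac1n\log\mathbb E\exp\Big(b'\sqrt n\max_{Z\text{ in the cell}}\langle G_x,Z\rangle\Big).$$

The subtraction in (15) removes the independent Gaussian component along $Z_0$.

Define

$$\phi(q)=\Gamma\big(b'\sqrt{(1-q)(1-x^2q)}\big)+\frac{b'^2}2(1-x^2)q.$$

We claim that, for bounded $\theta\ge0$,

$$\mathcal L\le\max_{0\le q\le1}\{\phi(q)+\theta(q-r)\}+o_*(1). \tag{16}$$

First replace the nonzero eigenvalues of $Z$ by $\pm1/\sqrt k$. The error is at most $\eta_0$ times a 1-Lipschitz Gaussian supremum of mean $O(\sqrt n)$. By Hölder's inequality, it changes $\mathcal L$ by $o_*(1)$. The corresponding eigenvectors satisfy $k^{-1}\sum_i\|\Pi v_i\|^2\ge r-o_*(1)$.

Let $f(H)$ be the sum of the $s$ largest eigenvalues of $b'\sqrt NH+N\theta\Pi$. The exponent is now at most

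$$f(G_x)+f(-G_x)-n\theta(r-o_*(1)).$$

The covariance form of $G_x$ is

$$(1-x^2)\langle H,H'\rangle+x^2\langle\Pi^\perp H\Pi^\perp,\Pi^\perp H'\Pi^\perp\rangle,$$

which is nonnegative for $H,H'\succeq0$. Since $\nabla f\succeq0$, the Gaussian covariance identity gives

$$\mathbb Ee^{f(G_x)+f(-G_x)}\le\big(\mathbb Ee^{f(G_x)}\big)^2.$$

Every $s$-dimensional subspace has an orthonormal basis $(v_i)$ for which the vectors $\Pi^\perp v_i$ are also orthogonal. On such bases, $\sum_iv_i^{\mathsf T}G_xv_i$ has the same variance as the sum with an independent copy of $G_x$ for each $i$, and it has larger covariances. Slepian's inequality gives

$$\mathbb Ee^{f(G_x)}\le\Big(\mathbb E\exp\max_{\|v\|=1}\{b'\sqrt N\,v^{\mathsf T}G_xv+N\theta\|\Pi v\|^2\}\Big)^s.$$

Fix $q=\|\Pi v\|^2$, again using a grid. Add to $v^{\mathsf T}G_xv$ one independent Gaussian of variance $1-x^2+x^2(1-q)^2$. By $t^2+t_0^2\ge2tt_0$, the result is dominated in Slepian's sense by the linear process with covariance

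$$2(1-x^2)\langle v,v'\rangle+2x^2(1-q)\langle\Pi^\perp v,\Pi^\perp v'\rangle.$$

The maximum of this process has the law of

$$\sqrt{2(1-x^2)q}\,\|g_k\|+\sqrt{2(1-q)(1-x^2q)}\,\|g_{N-k}\|,$$

where the independent vectors have the indicated dimensions. By (7), for bounded $t\ge0$,

$$\log\mathbb Ee^{t\sqrt{2N}\|g_{N-k}\|}\le N(\Gamma(t)+t^2/2),\qquad\log\mathbb Ee^{t\sqrt{2N}\|g_k\|}\le N(t^2+o_*(1)).$$

Removing the added Gaussian proves (16).

The function $\phi$ is decreasing, because $\Gamma'(t)\ge t$. To test concavity, write $P(q)=b'^2(1-q)(1-x^2q)$. Then $\phi''$ has the sign of

$$P(P+2)P''-P'^2=P^2P''-b'^4(1-x^2)^2.$$

Thus $\phi$ is concave provided that

$$\sqrt2\,b|x|\le(1-x^2)D. \tag{17}$$

In that case, the choice $\theta=-\phi'(r)$ gives $\mathcal L\le\phi(r)+o_*(1)$. Substitute this into (15), and use (11) and the concavity of $\Theta(\sqrt t)$ and $\Gamma(\sqrt t)$. We obtain

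$$\frac{\mathbb E\max\xi}{D\sqrt n}\le F(b)-\frac12Q_b+o_*(1)+o(1). \tag{18}$$

*Step 3: choosing $b$.* With $J=\Gamma'(b)m(1-m)$, completing a square gives

$$Q_b\ge J-bm-\frac{J^2}{\sqrt{14}-b/2}. \tag{19}$$

Since $Q_b$ is concave in $m$, it suffices to check the endpoints of each interval below. The entries follow from (14), (6) and (19), and (17) holds in every row.

| Range of $r$ | $b$ | Bound on $\lvert x\rvert$ | Bound on $F(b)-\sqrt\alpha$ | Lower bounds on $Q_b$ at the endpoints |
|---|---|---|---|---|
| $[0,0.15]$ | $c\le1.32$ | $0.413$ | not needed | $3a^2$ and $0.031$ |
| $[0.15,0.30]$ | $0.75$ | $0.536$ | $1.2968$ | $0.073$ and $0.087$ |
| $[0.30,0.52]$ | $0.32$ | $0.699$ | $1.3475$ | $0.164$ and $0.187$ |

In the last two rows, $F(b)-Q_b/2\le\sqrt\alpha+1.266$. In the first, $Q_c$ is bounded away from zero outside any fixed neighborhood of $(x,r)=(0,0)$. By (10) and (18), the lemma holds outside such a neighborhood once $\rho_0$ is small.

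*Step 4: a neighborhood of the origin.* Here an error $o_*(1)$ is in general too large. If $s$ stays bounded, however, $o_*(1)=o(1)$ and (18) suffices. Passing to subsequences, we may assume $s\to\infty$.

Take $b=c$. Choose a universal neighborhood on which $36r\le h_0$, $b'\ge1$ and $D^{-2}\le1+3|x|r$. By Jensen's inequality, replacing $G_x$ by a standard $G$ can only increase $\mathcal L$. On the cell,

$$\langle G,Z\rangle\le\sqrt{W(G+h\sqrt nZ_1)}-h\sqrt n(r-o(1)).$$

Lemma 2 with $h=36r$ gives

$$\mathcal L\le\frac{c^2}{2pD^2}+\frac{L(p)}n-18r^2+o(1).$$

We have $\Theta(c\sqrt{1-a^2})\le\Theta(c)-\frac32a^2$. Since $|x|\le2|a|+r$ and $c^2/(2p)\le3/2$,

$$\frac{c^2}{2p}(D^{-2}-1)\le\frac92r(2|a|+r)\le\frac32a^2+18r^2.$$

The right side of (15) is therefore at most $cF_p(c)+o(1)$. □

### D. The probability of the planted configurations

Put $\chi=\Theta'(c)$, $y=c+\chi$ and $\nu=\ell+\chi$, so that $\chi y=\alpha$. By Lemma 1,

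$$c(\nu-F_p(c))=\frac p{1-p^2}-\operatorname{artanh}p+c\Theta'(c)-\Theta(c)+o_*(1).$$

Here $c\Theta'-\Theta$ lies between $-c^2/4$ and $-c^2/4+c^3/(12\sqrt\alpha)$. For small $s/N$, the displayed quantity is below $-0.01$ at $p=0.6$ and above $0.005$ at $p=0.68$. Given a fixed $\tau\in(0,0.002)$, we can therefore choose $p$ by continuity so that

$$\nu=F_p(c)+\tau. \tag{20}$$

Draw $G=wZ_0+Y$ from $\mathbb P_p$, put $V=w+\chi\sqrt n$, and form

$$\widetilde B=u_0\otimes(VZ_0+Y)+R. \tag{21}$$

Then $\langle u,\widetilde BZ\rangle=V-VD+\xi$. With probability at least $0.9-o(1)$, Lemma 1(i) and (ii) hold and $\Xi\le V-\tau\sqrt n/2$. On this event, $\pm(u_0,Z_0)$ are the only maximizers on $S^{M-1}\times\mathcal M$.

Let $X$ be the restriction of $R$ to the tangent space of $\mathcal M$. Minus the Hessian at the maximum is

$$\begin{pmatrix}VI_{M-1}&-X\\-X^{\mathsf T}&S_V\end{pmatrix}\succeq\frac{\tau\sqrt n}2I.$$

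The inequality holds because the point remains a maximum when $V$ is lowered by $\tau\sqrt n/2$. The determinant is $V^{M-1}\det H$, where

$$H=S_w+\chi\sqrt nI-X^{\mathsf T}X/V\succeq\frac{\tau\sqrt n}2I.$$

To compute $\det H$, condition on $G$, and pass to a subsequence along which the parameters and spectral distributions converge. Let $g_S(z)$ and $g_H(z)$ be the limits of $n^{-1}\operatorname{tr}(S_w/\sqrt n+z)^{-1}$ and $n^{-1}\operatorname{tr}(H/\sqrt n+z)^{-1}$. The Marchenko–Pastur theorem for additive perturbations [18] gives convergence in probability, with

$$g_H(z)=g_S\Big(z+\chi-\frac\alpha{\nu-g_H(z)}\Big)\quad\text{for large }z.$$

Set $z(\zeta)=\zeta-\chi+\alpha/(\nu-g_S(\zeta))$. Lemma 1(ii) gives $g_S(0)=\ell-c$, so $z(0)=0$. It also gives $z'(\zeta)\ge1-3\alpha/(4y^2)>0$ for $\zeta\ge0$. By analytic continuation, $g_H(z(\zeta))=g_S(\zeta)$ for all $\zeta\ge0$.

Integrating the derivatives of the two log determinants from infinity to zero, we find that, outside an event of probability $o(1)$,

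$$\frac1n\log\frac{\det H}{\det S_w}=\int_0^{\ell-c}\frac{\alpha t\,dt}{(\nu-t)^2}+o(1)=\chi(\ell-c)+\alpha\log\frac y\nu+o(1). \tag{22}$$

Let $\mathcal G$ be the event on which all these conclusions hold. Its probability is at least $1/2$ for large $N$.

For a submanifold of a unit sphere, the map sending a point $e$, a scalar $V$ and a normal vector $e'$ to $Ve+e'$ has Jacobian equal to the absolute Hessian determinant of $\langle Ve+e',\cdot\rangle$ at $e$. Thus $G=wZ_0+Y$ has Jacobian $\det S_w$, and (21) has Jacobian $V^{M-1}\det H$.

On $\mathcal G$, the map (21) is at most two-to-one, because $\widetilde B$ determines its maximizers. Also, for large $N$,

$$\|\widetilde BZ_1\|\ge V\langle Z_0,Z_1\rangle\ge\sqrt nF_p(c).$$

Integrating over $u_0$ and applying the area formula gives

$$\mathbb P\Big(\max_{\mathcal C}\|BZ\|\ge\sqrt nF_p(c)\Big)\ge\frac{|S^{M-1}|\,e^{L(p)}}{2(2\pi)^{(M-1)/2}}\;\mathbb E_p\Big[\mathbf 1_{\mathcal G}\,V^{M-1}e^{-(V^2-w^2+pw^2)/2}\frac{\det H}{\det S_w}\Big].$$

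By Stirling's formula and (22), the logarithm of the right side, divided by $n$, is

$$\frac\alpha2\log\frac{y^2}\alpha-\frac{c\chi}2-\frac{c\ell}2+\frac{L(p)}n+o(1).$$

Equation (5) gives $\Theta(c)=\frac12c\chi+\frac\alpha2\log(y^2/\alpha)$. The exponent is therefore $c(F_p(c)-\nu)+o(1)$, which equals $-c\tau+o(1)$ by (20). Gaussian concentration now implies

$$\mathbb E\max_{\mathcal C}\|BZ\|\ge\sqrt n\big(F_p(c)-\sqrt{3\tau}-o(1)\big).$$

The choice of $\rho_0$ did not depend on $\tau$. Letting $\tau\downarrow0$ and using (8) and (10), we conclude that

$$\mathbb E\max_{\mathcal C}\|BZ\|=\mathcal E(M)+o(\sqrt n),\qquad\frac{\mathcal E(M)}{\sqrt n}\ge\min F-o_*(1)-o(1). \tag{23}$$

### E. Proof of (b) and (c)

At $M=\lfloor14.2n\rfloor$, (6) and (23) give $\mathcal E(M)-\sqrt M\ge1.26\sqrt n>\sqrt M/3$. Hence $M_*\ge14.1n$. By Remark 1, $M_*=O(n)$.

We may assume $\eta<0.005$, so that (23) applies at $M_1=\lfloor(1-\eta)M_*\rfloor$. It gives

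$$\mathbb E\max_{\mathcal C}\|BZ\|\ge(1+\epsilon')\sqrt{M_1}$$

for a fixed $\epsilon'>\epsilon$. Averaging over subsets of rows shows that $M^{-1}\mathbb E\max_{\mathcal C}\|BZ\|^2$ is nonincreasing in $M$. The maximum has variance at most one, and its mean tends to infinity with $N$ even for $M=1$. Thus, for all $M\le M_1$, it exceeds $(1+\epsilon)\sqrt M$ with probability tending to one. This proves (b).

The sign calculation before (20) also shows that the minimizer of $F$ corresponds in (5) to some $p\in(0.6,0.68)$. When $s/N\to0$, Lemma 1 and (23) therefore give $\mathcal E(M)/\sqrt n-\min F\to0$. Consequently $M_*/n$ tends to the solution $\alpha_\epsilon$ of $\min F=(1+\epsilon)\sqrt\alpha$, and

$$\kappa_\epsilon=2\big(\min F-\sqrt{\alpha_\epsilon}\big)^2.$$

By (6), $\alpha_\epsilon\ge\kappa/(2\epsilon^2)$, and the assertions of (c) follow. □

## Appendix B. Proof of Theorem 2

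*Part (a).* The chords with $s$ distinct positive eigenvalues form a manifold of dimension $d-1$. A coincidence of two such eigenvalues lowers the dimension by three, and a drop in rank lowers it by at least two.

We show that this manifold is minimal in the sphere, using a reflection argument of the kind used for determinantal varieties in [19]. Write $Z=\sum_iz_i(e_ie_i^{\mathsf T}-f_if_i^{\mathsf T})$. Its normal space is spanned by the matrices $e_ie_i^{\mathsf T}+f_if_i^{\mathsf T}$ and those supported on $\ker Z$. Let $O$ exchange $e_i$ with $f_i$ and fix $\ker Z$. The isometry $X\mapsto-OXO^{\mathsf T}$ preserves $\mathcal C$, fixes $Z$, and negates the normal space. The mean curvature vector must therefore vanish.

Let $Z$ have the normalized volume measure, and put $r=\langle Z,Z'\rangle$ for a fixed unit matrix $Z'$. Minimality gives $\Delta r=-(d-1)r$, and $\|\nabla r\|^2\le1-r^2$. Since $\mathcal C$ is compact and semialgebraic, with the excluded set of codimension at least two, the divergence theorem gives $\mathbb E\Delta r^{2j}=0$. Hence

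$$(d+2j-2)\,\mathbb Er^{2j}\le(2j-1)\,\mathbb Er^{2j-2}.$$

Every even moment of $r$ is thus at most the corresponding moment of a coordinate on $S^{d-1}$. For $M\le d-2$, expanding in a power series yields

$$\mathbb E(1-r^2)^{-M/2}\le\frac{\mathrm B(\frac12,\frac{d-1-M}2)}{\mathrm B(\frac12,\frac{d-1}2)}\le\sqrt{2d},$$

where $\mathrm B$ is the beta function.

For $0<\tau<1$, let

$$\mathcal R(B)=\mathbb E_Z(1-\tau)^{-M/2}\exp\Big(-\frac{\tau\|BZ\|^2}{2(1-\tau)}\Big).$$

This is the likelihood ratio of the model in which $BZ\sim\mathcal N(0,(1-\tau)I)$ for a random chord $Z$. With two independent chords, a Gaussian integral gives

$$\mathbb E\mathcal R^2=\mathbb E(1-\tau^2r^2)^{-M/2}\le\sqrt{2d}.$$

By Cauchy–Schwarz, for every $t>0$,

$$\mathbb P\big(\min_{\mathcal C}\|BZ\|\le t\big)\ge\mathbb P\big(\sqrt{1-\tau}\,\|g\|\le t\big)^2/\sqrt{2d}.$$

Let $\tau\uparrow1$, and then $t\downarrow0$. This proves the first assertion. Concentration gives $\mathbb P(\sigma_{\min}=0)\le e^{-M(\mathbb E\sigma_{\min})^2/2}$, which proves the second.

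*Part (b).* The projections of rank $k=2s$ have an operator-norm $\delta$-net of size $(C/\delta)^{k(N-k)}$ [20]. Combine it with a net for the unit symmetric $k\times k$ matrices. This covers $\mathcal C$ within distance $\delta$ by at most $(C/\delta)^{d+s}$ unit matrices of rank at most $k$.

Since $M\ge sN$, (2) and concentration give $\|\mathcal A(X)\|\le C_1\|X\|$ for all symmetric $X$ of rank at most $2k$, with probability tending to one. For a fixed unit $X$, we have $\mathbb P(\|\mathcal A(X)\|\le t)\le(\sqrt e\,t)^M$. Therefore

$$\mathbb P(\sigma_{\min}\le C_1\delta)\le(C/\delta)^{d+s}(2\sqrt e\,C_1\delta)^M+o(1).$$

As $s/d\le1/N$, this tends to zero for a sufficiently small $\delta=\delta(\eta)$. □
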